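\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\QED}{\hspace*{\fill}$\blacksquare$\par\medskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}

\title{\bf Distributed Stochastic Approximation on Large Networks: the Exact Step-Size Range of the ODE Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a fixed digraph, gossip based distributed stochastic approximation converges weakly to an ordinary differential equation (ODE) as the step-size $\eps$ tends to zero. Here the network may change arbitrarily with $\eps$. The ODE limit is proved to hold for all admissible observations if and only if $\eps\tau\to0$, where $\tau$ comes from one linear equation in the mean communication and update matrices. A necessary and sufficient condition for an individual problem is also given. For one-sided Lipschitz mean fields no contraction of the gossip is needed, so the limit can hold on horizons much shorter than the consensus time. For Lipschitz observations with martingale noise the error is $O(\sqrt{\eps\tau})$ uniformly over all networks, and this order is attained. The criterion is applied to network design.
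\end{abstract}

\section{Introduction}
Consensus based \emph{distributed stochastic approximation} (DSA) goes back to \cite{tba}, and its weak convergence theory to \cite{ky}. Stankovi\'c, Ili\'c and Stankovi\'c \cite[Theorem 1]{sis} extended this theory to \emph{broadcast gossip} on a strongly connected digraph. If the iterates are tight, then as $\eps\to0$ all agents follow one ODE, driven by a weighted sum of the local mean fields. The network is fixed in that theorem, so it does not say how small $\eps$ must be for a given network. It is also fixed in the tapering step-size results of \cite{bfh,mbf}, which assume mean-square contraction of the gossip, and of \cite{at}, which allows dependent links. Bounds with explicit network dependence are given in \cite{kol} for doubly stochastic random matrices, with a step-size limited by the mean-square consensus rate. For a fixed mixing matrix they have been refined in \cite{vhj,vmd,tks}. Of these, \cite{vhj} is closest in spirit to the present work: it dispenses with global consensus, for convex objectives and a constant symmetric matrix. Time-varying row-stochastic matrices are treated in \cite{lsy} with different algorithms, and deterministic analogues of the ODE limit under strong coupling in \cite{ls}. We know of no earlier necessary and sufficient condition for the ODE limit under random directed gossip on varying networks.

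In this paper the number of agents, the digraph, the weights and the link probabilities may all depend on $\eps$. The first contribution is the \emph{exact range of validity of the ODE limit} (Theorem~1). The criterion $\eps\tau\to0$ involves only first moments of the communication scheme, and it can be far weaker than the requirement that the gossip reach consensus. On a directed ring of $N$ agents it reads $\eps N\to0$, whereas consensus requires $\eps N^2\to0$. For a fixed network we recover the theorem of \cite{sis} without its tightness hypothesis. The second contribution concerns large times and \emph{error bounds whose constants do not depend on the network} (Theorems~2 and~3). The third concerns \emph{network design} (Theorem~4): the sender-dependent weights proposed in \cite{sis} can force exponentially small step-sizes, and link-dependent weights avoid this.

Several ingredients are borrowed. Representing linear gossip by a backward random walk is classical \cite{lig}, and \cite{acfo} uses the mixing of such a walk to obtain homogeneous behavior without consensus. Chatterjee \cite{cha} showed that empirical averages of a stationary nonreversible chain are governed by the inverse of its generator, and may converge long before the chain mixes, as on the directed ring. Lemmas~1 and~2 are worst-start, weighted counterparts of that result. Our treatment of the nonlinearity, through a martingale along the walk, is inspired by the backward stochastic differential equation approach to homogenization \cite{par}.

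\section{Problem formulation and algorithms}
Agent $i\in\{1,\dots,N\}$ has a state $X_n^i\in\mathbb R^p$ and can evaluate observations $F^i(x,\xi_n)$, where $\xi_n$ is the noise. In broadcast gossip on a digraph $\mathcal G$, at each instant one agent $i$ is selected with probability $p_i>0$. Each out-neighbor $j$ receives its message with probability $p_{ij}>0$. A receiver gives weight $\beta_{ij}<1$ to its own value and $1-\beta_{ij}$ to the message, and the other agents keep their values. This defines a row-stochastic matrix $A_n$. The matrix $D_n={\rm diag}\{d_j(n)\}$, $d_j(n)\in\{0,1\}$, marks the agents that use an observation. Write $F(X,\xi)$ for the array with components $F^i(X^i,\xi)$. The two algorithms of \cite{sis} are as follows.

\emph{Algorithm update-convexify (AUC).} The sender and the receivers are marked, and $X_{n+1}=A_n(X_n+\eps D_nF(X_n,\xi_n))$.

\emph{Algorithm convexify-update (ACU).} The receivers are marked, and $X_{n+1}=A_nX_n+\eps D_nF(A_nX_n,\xi_n)$.

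With $(B_n,B_n')=(A_n,I)$ for AUC and $(B_n,B_n')=(I,A_n)$ for ACU, both become
\begin{equation}\label{alg}
Y_n=B_n'X_n,\qquad X_{n+1}=B_n\big(Y_n+\eps D_nF(Y_n,\xi_n)\big).
\end{equation}
Matrices act on arrays $g=(g_1,\dots,g_N)$ of scalars or vectors. We write $|\cdot|$ for the Euclidean norm, $\|g\|=\max_i|g_i|$, $\|M\|$ for the largest absolute row sum of a matrix, and $\|\cdot\|_2$ for the $L^2$ norm of a random vector. Limits are taken along a sequence $\eps\to0$. The dimension $p$ and a horizon $T>0$ are fixed, while \emph{the network, the observations and the noise may depend on $\eps$}.

\section{Convergence Analysis}
\subsection{Gossip Communication Scheme}
The analysis does not use the special form of broadcast gossip.

(A.1) The pairs $(A_n,D_n)$ are i.i.d., with $A_n$ row-stochastic and $D_n$ diagonal with entries in $\{0,1\}$. The matrix $\bar A=EA_n$ has a unique invariant probability row vector $\bar\phi$, and $\kappa=\bar\phi\bar C\one>0$, where $\bar C=E\{B_nD_n\}$.

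Put $w=\bar\phi\bar C/\kappa$ and $h=\kappa\eps\le\eps$. One iteration will correspond to time $h$ in the ODE. Broadcast gossip on a strongly connected digraph satisfies (A.1). In that case, with $\bar D=ED_n={\rm diag}\{\bar d_j\}$, we have $\bar C=\bar D$ for ACU. For AUC we have $\bar C=\bar D+\bar A-I$, because $A_n(I-D_n)=I-D_n$. Thus $w_j=\bar\phi_j\bar d_j/\kappa$ are the weights of \cite{sis}, normalized to sum to one.

The kernel of $I-\bar A$ is spanned by $\one$, and its range is the kernel of $\bar\phi$. Hence there is a unique matrix $H$ with
\begin{equation}\label{poisson}
(I-\bar A)H=\bar C-\kappa\one w,\qquad \bar\phi H=0 .
\end{equation}
Define the \emph{averaging time} $\tau$, and a seminorm on arrays, by
\[
\tau=1+\|H\|,\qquad [g]=\eps\|g\|+\eps\max_{mh\le T}\|(I-\bar A^m)Hg\| .
\]
Put $\theta=\eps\tau$ and $\gamma=[\one]$. Then $[g]\le2\theta\|g\|$ and $\eps\le\gamma\le2\theta$.

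Let $\omega$ denote all the randomness of the algorithm, including the initial data. Fix an agent $i$ and an instant $n$ with $nh\le T$. Using additional independent randomness, construct the \emph{backward path} from $(i,n)$. Set $Z_n=i$. For $k=n-1,\dots,0$, draw $J_k$ from row $Z_{k+1}$ of $B_k$, draw $Z_k$ from row $J_k$ of $B_k'$, and put $\chi_k=d_{J_k}(k)$. Note that $J_k=Z_k$ for AUC and $J_k=Z_{k+1}$ for ACU.

Let $\cH_k$ be generated by $(A_l,D_l,J_l,Z_l)$, $k\le l<n$. By (A.1),
\[
E\{g_{Z_k}|\cH_{k+1}\}=(\bar Ag)_{Z_{k+1}},\qquad E\{\chi_kg_{J_k}|\cH_{k+1}\}=(\bar Cg)_{Z_{k+1}} .
\]
Iterating these relations and telescoping with (\ref{poisson}) gives
\begin{equation}\label{mean}
E\Big\{\eps\sum_{l=k-m}^{k-1}\chi_lg_{J_l}\Big|\cH_k\Big\}=mh\,wg+\eps\big((I-\bar A^m)Hg\big)_{Z_k}.
\end{equation}
A \emph{window} is an integer interval $\cI=[k_0,k_1)\subset[0,n)$. Its \emph{duration} is $t=(k_1-k_0)h$, and we write $\Lambda_\cI=\eps\sum_{k\in\cI}\chi_k$.

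\begin{lemma}
Let (A.1) hold. For every window, also conditionally on $\cH_{k_1}$:

a) $E\Lambda_\cI^q\le q!\,(t+\gamma)^q$ for $q=1,2,\dots$;

b) $E\big|\eps\sum_{k\in\cI}\chi_kg_{J_k}-t\,wg\big|^2\le2(2t+\gamma)\|g\|\,[g]$.
\end{lemma}

{\bf Proof:} Part a) is Khas'minskii's argument \cite{kha}. Bound $\Lambda_\cI^q$ by $q!$ times the sum of $\eps^q\chi_{l_1}\cdots\chi_{l_q}$ over $l_1\ge\dots\ge l_q$ in $\cI$. By (\ref{mean}), $E\{\eps\sum_{l=k_0}^{k}\chi_l|\cH_k\}\le t+\gamma$ for $k\in\cI$. Sum over $l_q,\dots,l_1$ in this order.

For b), let $s_k=\eps\chi_kg_{J_k}-h\,wg$. Then $|s_k|\le(\eps\chi_k+h)\|g\|\le2\eps\|g\|$. By (\ref{mean}), $r_k=E\{\sum_{k_0\le l<k}s_l|\cH_k\}$ satisfies $|r_k|\le[g]-\eps\|g\|$. Hence
\begin{equation}\label{square}
E\Big|\sum_ks_k\Big|^2=\sum_kE\{|s_k|^2+2\langle s_k,r_k\rangle\}\le2[g]\sum_kE|s_k|,
\end{equation}
and a) completes the proof. \QED

The next lemma shows that a large $H$ is always visible within the horizon.

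\begin{lemma}
Let (A.1) hold and $\eps\le T/2$. Then
\[
\sigma:=\eps\max_{mh\le T}\|(I-\bar A^m)H\|\ \ge\ \min\{T/8,\ \eps\|H\|/1056\}.
\]
\end{lemma}

{\bf Proof:} Suppose $\sigma<T/8$. Let $n=\lfloor T/h\rfloor$ and $t=nh\ge T/2$. Then $\sigma\le t/4$ and $\gamma\le\eps+\sigma\le5t/4$. Choose a sign vector $g$ with $\|Hg\|=\|H\|$, and put $u=\eps Hg$ and $\Omega=\max u-\min u$. Since $\bar\phi u=0$, we have $\eps\|H\|\le\Omega$.

One of the vectors $(\max u)\one-u$ and $u-(\min u)\one$, call it $v$, satisfies $wv\ge\Omega/2$. Its entries lie in $[0,\Omega]$, some entry $v_i$ is zero, and $\|\bar A^kv-v\|\le\sigma$ for $k\le n$. Take the backward path from $(i,n)$. Then $Ev_{Z_0}\le\sigma$, so $Ev_{Z_0}^2\le\sigma\Omega$. Also $v_{Z_k}\le\sigma+E\{v_{Z_0}|\cH_k\}$. Doob's inequality gives $\|\max_kv_{Z_k}\|_2\le\sigma+2\sqrt{\sigma\Omega}$, and Lemma~1 gives $\|\Lambda_{[0,n)}\|_2\le4t$. By (\ref{mean}) and the Cauchy--Schwarz inequality,
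\[
t\Omega/4\le t\,wv-\sigma\Omega\le E\,\eps\sum_{k<n}\chi_kv_{J_k}\le4t(\sigma+2\sqrt{\sigma\Omega}).
\]
Thus $\Omega\le16\sigma+32\sqrt{\sigma\Omega}\le528\sigma+\Omega/2$. \QED

\subsection{Weak Convergence: the Limit ODE}
We call the observations and initial states \emph{admissible} if the following assumptions hold, with $\cK$, $L$ and $f$ independent of $\eps$.

(A.2) There is a random vector $x_0$ with values in a compact set $\cK$ such that $\max_i\|X_0^i-x_0\|_2\to0$. The triple $(x_0,X_0,\{\xi_n\})$ is independent of $\{(A_n,D_n)\}$.

(A.3) $F^i$ is continuous in $x$, and $|F^i(x,\xi_n)|\le\zeta^i(\xi_n)+L|x|$ with $\|\zeta^i(\xi_n)\|_2\le L$. For each $R$, as $\rho\to0$,
\[
\mu_R(\rho):=\sup_{\eps,i,n}E\sup_{|x|,|y|\le R,\ |x-y|\le\rho}|F^i(x,\xi_n)-F^i(y,\xi_n)|\to0 .
\]

(A.4) There is an array of mean fields $\bar F(y)=(f^1(y),\dots,f^N(y))$ such that for each $y$, as $b\to\infty$,
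\[
\nu_y(b):=\sup_{\eps,i,k}E\big|E\{F^i(y,\xi_{k+b})|\xi_0,\dots,\xi_k\}-f^i(y)\big|\to0 .
\]
Moreover, $\sum_iw_if^i(y)\to f(y)$ as $\eps\to0$.

The functions $f^i$ and $f$ inherit the bound $L(1+|y|)$ and the moduli $\mu_R$. The limit ODE is
\begin{equation}\label{ode}
\dot x=f(x),\qquad x(0)=x_0 .
\end{equation}

(A.5) At least one of the following holds.

(i) For each $R$ there is $\ell_R$ with $\langle f(x)-f(y),x-y\rangle\le\ell_R|x-y|^2$ for $|x|,|y|\le R$.

(ii) The ODE has a unique solution from each initial point. For each $s>0$, the product $\Phi=A_{m-1}\cdots A_0$ with $m=\lfloor s/h\rfloor$ satisfies $\max_{i,j}E\sum_l|\Phi_{il}-\Phi_{jl}|\to0$.

Alternative (i) covers every locally Lipschitz $f$ and imposes nothing on the network. Alternative (ii) covers the setting of \cite{sis}. We say that the algorithm \emph{tracks} the ODE if
\[
\mathcal E:=\max_i\max_{nh\le T}E|X_n^i-x(nh)|\to0 .
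\]

\begin{theorem}
Consider AUC or ACU on any sequence of networks satisfying (A.1).

a) The algorithm tracks the ODE for all admissible observations and initial states if and only if $\eps\tau\to0$.

b) Let $\gamma\to0$ and fix admissible observations. The algorithm tracks the ODE for all admissible initial states if and only if $[\bar F(y)]\to0$ for every $y\in\mathbb R^p$.

c) When the criterion in a) or b) is met,
\[
\max_{nh\le T}\ \sum_i\bar\phi_i|X_n^i-x(nh)|\to0\quad\text{in probability.}
\]
In particular, for a fixed $x_0$, the process $\bar\phi X_{\lfloor t/h\rfloor}$ converges weakly to $x(t)$ in $D[0,T]$.
\end{theorem}

The proof compares the states met along one backward path, instead of comparing different agents at one instant. Put
\[
V_k=X_k^{Z_k},\qquad U_k=Y_k^{J_k},\qquad G_k=\eps\chi_kF^{J_k}(U_k,\xi_k),
\]
and let $\mathcal Q_k$ be generated by $\omega$ and $\cH_k$. Recursion (\ref{alg}) says that $V_{k+1}=E\{V_k+G_k|\mathcal Q_{k+1}\}$. Therefore
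\begin{equation}\label{mart}
M_k=V_k+\sum_{l=k}^{n-1}G_l\ \text{ is a $\mathcal Q_k$-martingale as $k$ decreases, and } X_n^i=E\{M_k|\omega\}.
\end{equation}
We repeatedly use the following consequence of (A.1) and (A.2).

(P) The $\sigma$-algebra $\cH_k$ is independent of $(x_0,X_k,\{\xi_l\})$. Given $\cH_k$, the vector $V_k$ is a fixed component of $X_k$, and $U_k$ is a fixed convex combination of the components.

Below, $C$ denotes constants depending only on $L$, $T$, $\cK$ and a bound on $\max_i\|X_0^i\|_2$.

\begin{lemma}
Let (A.1)--(A.3) hold, and let $\cI$ be a window of duration $t$.

a) If $E\{y_k^2|\cH_k\}\le a^2$ for $k\in\cI$, then $\|\eps\sum_{k\in\cI}\chi_ky_k\|_2\le4(t+\gamma)a$.

b) If $\gamma\le1/(16L)$, then $\|X_n^i\|_2\le C$ for $nh\le T$, and $\|\sum_{k\in\cI}|G_k|\,\|_2\le C(t+\gamma)$.
\end{lemma}

{\bf Proof:} Let $s=t+\gamma$ and $\Lambda_k=\eps\sum_{l\in\cI,\,l\ge k}\chi_l$, which is $\cH_k$-measurable. Comparison with an integral gives $\sum_k\eps\chi_k(s+\Lambda_k)^{-2}\le1/s$. By the Cauchy--Schwarz inequality and Lemma~1a),
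\[
E\Big(\sum_k\eps\chi_ky_k\Big)^2\le\frac1sE\sum_k\eps\chi_k(s+\Lambda_k)^2y_k^2\le\frac{a^2}sE\{\Lambda_\cI(s+\Lambda_\cI)^2\}\le11s^2a^2 .
\]
This proves a). Next let $a_k=1+\max_j\|X_k^j\|_2$. By (P), $E\{|F^{J_k}(U_k,\xi_k)|^2|\cH_k\}\le L^2a_k^2$. So (\ref{mart}) and a) give
\[
a_n\le a_m+4L\big((n-m)h+\gamma\big)\max_{m\le k<n}a_k .
\]
Hence $a_k$ at most doubles over a window of duration at most $1/(16L)$, and $32LT+1$ such windows suffice to cover the horizon. The last bound follows from a). \QED

{\bf Proof of Theorem 1:} In Steps 1--5 assume that $\gamma\to0$ and $[\bar F(y)]\to0$ for all $y$. Both follow from $\eps\tau\to0$. All estimates are uniform in the starting point $(i,n)$ of the path.

\emph{Step 1: averaging at a fixed argument.} Fix $y$ and put $\eta_k=F^{J_k}(y,\xi_k)-f^{J_k}(y)$. Condition on the path, which is independent of the noise, and let $E_k$ denote further conditioning on $\xi_0,\dots,\xi_k$. As for mixingales \cite{and}, write for $k\ge b$
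\[
\eta_k=E_{k-b}\eta_k+\sum_{s=0}^{b-1}(E_{k-s}-E_{k-s-1})\eta_k .
\]
For fixed $s$, the summands belonging to different $k$ are orthogonal. Bounding the terms with $k<b$ separately, we get, with $C_y$ depending also on $y$,
\begin{equation}\label{noise}
E\Big|\eps\sum_{k\in\cI}\chi_k\eta_k\Big|\le\nu_y(b)E\Lambda_\cI+C_yb\big(\sqrt{\eps E\Lambda_\cI}+\eps\big).
\end{equation}
Letting $\eps\to0$ and then $b\to\infty$ shows that the left side tends to zero. Together with Lemma~1b), this gives, uniformly over windows,
\begin{equation}\label{frozen}
E\Big|\eps\sum_{k\in\cI}\chi_kF^{J_k}(y,\xi_k)-tf(y)\Big|\to0 .
\end{equation}

\emph{Step 2: averaging along the path.} Fix $\Delta\in(0,1]$, and take $\eps$ so small that $\gamma\le\min\{\Delta,1/(16L)\}$. Put $m=\lceil\Delta/h\rceil$ and $n_r=\min\{rm,n\}$. This divides $[0,n)$ into $K\le T/\Delta+1$ windows $\cI_r=[n_r,n_{r+1})$, of durations $t_r\le2\Delta$. Define $W_r=\sum_{k\in\cI_r}G_k-t_rf(V_{n_r})$. By (\ref{mart}),
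\begin{equation}\label{block}
V_{n_{r+1}}=E\{V_{n_r}+t_rf(V_{n_r})+W_r\,|\,\mathcal Q_{n_{r+1}}\}.
\end{equation}
We claim that
\begin{equation}\label{key}
\alpha(\Delta):=\limsup_{\eps\to0}\ \max_{i,n}\sum_rE|W_r|\ \to0\qquad\text{as }\Delta\to0 .
\end{equation}

Let $O_r=\max_{k\in\cI_r}|U_k-V_{n_r}|$. The vector $U_k+\sum_{l\ge k}G_l$ equals $M_k$ for AUC and $M_{k+1}$ for ACU. Therefore
\[
O_r\le2\max_{n_r\le k\le n_{r+1}}|M_k-M_{n_{r+1}}|+\sum_{k\in\cI_r}|G_k| .
\]
Doob's inequality, orthogonality of martingale increments and Lemma~3 yield
\begin{equation}\label{osc}
\sum_rEO_r^2\le32E|M_0-M_n|^2+CK\Delta^2\le C .
\end{equation}
This bound does not grow with $K$. So the state is nearly constant along the path in most windows, whether or not the agents agree.

Fix $R$ and $\rho\in(0,1]$. Call window $r$ \emph{bad} if $|V_{n_r}|>R$ or $O_r>\rho$. By (P), Lemma~3 and (\ref{osc}), the expected number of bad windows is at most $C(KR^{-2}+\rho^{-2})$, and $\|W_r\|_2\le C\Delta$. By the Cauchy--Schwarz inequality,
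\[
\sum_rE\{|W_r|;\ r\text{ bad}\}\le C\Delta\sqrt K\,(KR^{-2}+\rho^{-2})^{1/2}\le C(1/R+\sqrt\Delta/\rho).
\]
Let $\mathcal Y$ be a finite $\rho$-net of the ball of radius $R$. In a good window, some $y\in\mathcal Y$ is within $2\rho$ of $V_{n_r}$ and of every $U_k$. Replace these arguments by $y$ in $W_r$. Since the path is independent of the noise, the expected cost is at most $(2t_r+\gamma)\mu_{R+1}(2\rho)$. The expected norm of what remains is at most the sum over $y\in\mathcal Y$ of the quantities in (\ref{frozen}). Hence
\[
\alpha(\Delta)\le C\big(1/R+\sqrt\Delta/\rho+\mu_{R+1}(2\rho)\big).
\]
Let $\Delta\to0$, then $\rho\to0$, then $R\to\infty$. This proves (\ref{key}).

\emph{Step 3: tracking under (A.5)(i).} The solutions starting in $\cK$ are unique and stay in a fixed ball up to time $T$. There is $\ell\ge0$ such that
\[
\langle f(v)-f(x(t)),v-x(t)\rangle\le\ell|v-x(t)|^2\qquad(v\in\mathbb R^p,\ t\le T).
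\]
Indeed, (i) gives this for $|v-x(t)|\le1$, and linear growth gives it otherwise. By uniform continuity, $x(n_{r+1}h)$ differs from $x(n_rh)+t_rf(x(n_rh))$ by at most $t_r\alpha'(\Delta)$, where $\alpha'(\Delta)\to0$ as $\Delta\to0$.

The function $\psi_\delta(v)=(\delta^2+|v|^2)^{1/2}$ is convex and 1-Lipschitz, with Hessian at most $I/\delta$. Let $e_r=V_{n_r}-x(n_rh)$. Since $x(\cdot)$ is a function of $\omega$, Jensen's inequality in (\ref{block}) and Taylor's formula give
\[
E\psi_\delta(e_{r+1})\le(1+\ell t_r)E\psi_\delta(e_r)+Ct_r^2/\delta+t_r\alpha'(\Delta)+E|W_r| .
\]
We have $V_n=X_n^i$, and $E|e_0|\to0$ by (P). Therefore
\[
\limsup\mathcal E\le e^{\ell T}\big(\delta+C\Delta/\delta+T\alpha'(\Delta)+\alpha(\Delta)\big).
\]
Let $\Delta\to0$ and then $\delta\to0$.

\emph{Step 4: tracking under (A.5)(ii).} Fix $s>0$ and let $m'=\lfloor s/h\rfloor$. For $n\ge m'$, (\ref{mart}) and Lemma~3 show that each component of $X_n-A_{n-1}\cdots A_{n-m'}X_{n-m'}$ has $L^2$ norm at most $C(s+\gamma)$. The matrix product here is independent of $X_{n-m'}$. For $n<m'$, similarly, $\|X_n^i-x_0\|_2\le C(s+\gamma)+o(1)$. As $s$ is arbitrary, (ii) implies $\max_{i,j,n}E|X_n^i-X_n^j|\to0$.

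By (P), $E|V_k-X_k^1|\to0$ uniformly. So does $E|f(V_k)-f(X_k^1)|$, by continuity, linear growth and the $L^2$ bound. With $m$ as in Step~2, define
\[
z(t)=x_0+\int_0^tf\big(X^1_{m\lfloor s/(mh)\rfloor}\big)\,ds .
\]
Summing (\ref{block}) conditionally on $\omega$ gives $\limsup\max_{i,n}E|X_n^i-z(nh)|\le\alpha(\Delta)$. Now let $\Delta$ tend to zero with $\eps$, so slowly that this maximum tends to zero. Since $\|\dot z(t)\|_2\le C$, the processes $z$ are tight in $C[0,T]$, and
\[
E\sup_{t\le T}\Big|z(t)-z(0)-\int_0^tf(z(s))\,ds\Big|\to0 .
\]
Every weak limit is thus supported on solutions starting in $\cK$. By uniqueness, these depend continuously on the initial point. Hence $\sup_t|z(t)-x(t)|\to0$ in probability, and in mean by the $L^2$ bound. So $\mathcal E\to0$.

\emph{Step 5: assertion c).} Let $\psi=\psi_1-1$ and $Q_k=\sum_j\bar\phi_j\psi(X_k^j-x(kh))$. Put
\[
u_k^j=Y_k^j-x(kh),\qquad s_k^j=\eps d_j(k)F^j(Y_k^j,\xi_k)-x(kh+h)+x(kh).
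\]
By (\ref{alg}), convexity and $|\nabla\psi(u)|\le|u|\wedge1$,
\[
Q_{k+1}\le\sum_j(\bar\phi A_k)_j\psi(X_k^j-x(kh))+b_k,\qquad b_k=\sum_j(\bar\phi B_k)_j\big((|u_k^j|\wedge1)|s_k^j|+|s_k^j|^2\big).
\]
Given the initial data, the noise and the communications before $k$, the first sum has mean $Q_k$. Given $(A_k,D_k)$, the $L^2$ norms of $|u_k^j|\wedge1$ and $s_k^j$ are at most $\sqrt{\mathcal E}$ and $C(\eps d_j(k)+h)$. Since $E\sum_j(\bar\phi B_k)_j(\eps d_j(k)+h)=2h$, we get $Eb_k\le Ch(\sqrt{\mathcal E}+\eps)$. Optional stopping now gives, for every $\delta>0$,
\[
\delta P\Big\{\max_{kh\le T}Q_k\ge\delta\Big\}\le EQ_0+C(\sqrt{\mathcal E}+\eps)\to0 .
\]
By Jensen's inequality, $\sum_j\bar\phi_j|X_k^j-x(kh)|\le(Q_k^2+2Q_k)^{1/2}$. This proves c).

\emph{Step 6: necessity.} For a), it suffices to use one coordinate. Take $X_0=0$ and constant observations $F^i\equiv g_i\in\{-1,1\}$. By (\ref{mean}) and (\ref{mart}),
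\[
EX_n-nh(wg)\one=\eps(I-\bar A^n)Hg .
\]
If $\eps\tau\not\to0$, Lemma~2 provides a subsequence, and choices of $g$ and $n$, for which the norm of the right side is bounded away from zero. Pass to a further subsequence on which $wg$ converges to a constant $f$, and put $F^i\equiv f$ for all other $\eps$. These data are admissible, and tracking fails.

For b), start from $X_0=\one y$. Put $g=\bar F(y)$ and $n=\lfloor t/h\rfloor$, with $t>0$ small. By (\ref{mart}) and Lemma~3, $\|X_k^j-y\|_2\le C(t+\gamma)$ for $k\le n$. Split according to whether $|U_k-y|\le\sqrt t$, and use (P) with the Cauchy--Schwarz and Chebyshev inequalities. This gives
\[
E\{|F^{J_k}(U_k,\xi_k)-F^{J_k}(y,\xi_k)|\,|\,\cH_k\}\le\mu_{|y|+1}(\sqrt t)+C(t+\gamma)/\sqrt t .
\]
Insert this bound, (\ref{noise}) and (\ref{mean}) into $EX_n^i=y+E\sum_kG_k$. With $a(m)=\eps\|(I-\bar A^m)Hg\|$, tracking implies
\[
\limsup_{\eps\to0}a(n)\le|x(t)-y-tf(y)|+t\mu_{|y|+1}(\sqrt t)+Ct^{3/2}=o(t)\qquad(t\to0).
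\]
The sequence $a(m)$ is subadditive because $\|\bar A\|=1$. By (\ref{mean}), $a(m)\le(2t+\gamma)\|g\|$ for $m\le n$. Hence $\limsup[g]\le(T/t)\,o(t)+Ct$, and we let $t\to0$. \QED

\begin{corollary}
Consider broadcast gossip with $0<\beta_{ij}<1$ on a fixed strongly connected digraph, with fixed observations and any deterministic $X_0$. Let the noise be independent of the communications. Assume (A.3) and (A.4), with the growth bound replaced by $\sup_nE\sup_{|x|\le R}|F^i(x,\xi_n)|^2<\infty$ for every $R$. Let the ODE have a unique solution on $[0,\infty)$ from each point. If $n_\eps\to\infty$ and $\eps n_\eps\to0$, then for every $T$
\[
\max_i\max_{nh\le T}|X^i_{n_\eps+n}-x(nh)|\to0\quad\text{in probability},
\]
where $x(0)=\lim_n(A_n\cdots A_0X_0)^1$.
\end{corollary}

{\bf Proof:} By \cite[Lemma 1]{sis}, $A_n\cdots A_0$ converges w.p.1 to a matrix with equal rows. This gives the network condition in (A.5)(ii). Let $\cK$ be the convex hull of the initial states. Choose $R$ so that the solutions from $\cK$ stay in the ball of radius $R-1$ up to time $T$. Compose each $F^i$ with the projection onto the ball of radius $R$. Then (A.3) holds. The solutions from $\cK$ on $[0,T]$ are unchanged and unique, and Step~4 uses no others.

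Restart the modified algorithm at $n_\eps$. Since $\eps n_\eps\to0$, (A.2) holds with $x_0=(A_{n_\eps-1}\cdots A_0X_0)^1$, which tends to $x(0)$. As $\tau$ is fixed and $\min_i\bar\phi_i>0$, Theorem~1c) proves the claim for the modified algorithm. With probability tending to one this algorithm stays in the ball of radius $R$, where it coincides with the original one. \QED

\begin{remark}
Up to the time scale $\kappa$, Corollary~1 gives the conclusion of \cite[Theorem 1]{sis} without assuming tightness. The noise hypotheses there imply those of the corollary, given the local square integrability that the proof in \cite{sis} also relies on. For varying networks we assume linear growth. We do not know whether uniqueness of the ODE alone can replace (A.5).
\end{remark}

\begin{remark}
If all agents in a broadcast network update equally often, then $H\one=0$ and $\gamma=\eps$. Part b) then characterizes tracking with no side condition. If the agents also share one mean field, tracking holds on every such sequence of networks.
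\end{remark}

\subsection{Asymptotics for Large $t$}
(A.6) $\sup_{\eps,i,n}\|X_n^i\|_2<\infty$, and there is $x^*$ with $\langle f(x),x-x^*\rangle<0$ for $x\ne x^*$.

\begin{theorem}
Assume (A.1), (A.3), (A.4), (A.6) and $\eps\tau\to0$. Let $(X_0,\{\xi_n\})$ be independent of the communications; the initial states need not agree. Then
\[
\lim_{T\to\infty}\ \limsup_{\eps\to0}\ \max_i\sup_{nh\ge T}E|X_n^i-x^*|=0 .
\]
\end{theorem}

{\bf Proof:} Lemma~3 and Steps 1 and 2 use only the independence and the $L^2$ bound of the initial state. They therefore apply, uniformly in $n$, to the last $\lfloor T/h\rfloor$ iterations before $n$. Put $\psi(v)=\psi_1(v-x^*)-1$ and $q=-\langle\nabla\psi,f\rangle\ge0$. As in Step~3,
\[
E\psi(V_{n_{r+1}})\le E\psi(V_{n_r})-t_rEq(V_{n_r})+Ct_r^2+E|W_r| .
\]
Fix $\delta>0$. The function $q$ is continuous and positive away from $x^*$, and the $V_k$ are bounded in $L^2$ independently of $T$. So there is $c>0$, independent of $T$, such that $E\psi(V_k)>\delta$ implies $Eq(V_k)\ge c$.

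Choose $T$ with $cT>\sup E\psi(V_k)+2\delta$. By (\ref{key}), for suitable $\Delta$ and all small $\eps$ the last two terms in the display sum over $r$ to less than $\delta$. Since $\psi\ge0$, some $r$ must have $E\psi(V_{n_r})\le\delta$. Summing from that $r$ gives $E\psi(X_n^i)\le2\delta$, and Jensen's inequality finishes the proof. \QED

\subsection{Convergence Rate}
Now consider a single network and step-size, and take $f=\sum_iw_if^i$ in (\ref{ode}).

(A.7) $X_0=\one x_0$ is deterministic, and the noise is independent of the communications. Each $F^i(\cdot,\xi)$ is $L$-Lipschitz, $\|F^i(0,\xi_n)\|_2\le L$, and $E\{F^i(y,\xi_n)|\xi_0,\dots,\xi_{n-1}\}=f^i(y)$.

\begin{theorem}
There are $c,C>0$, depending only on $L,T,|x_0|,p$, such that (A.1), (A.7) and $\eps\tau\le c$ imply:

a) $\max_i\max_{nh\le T}\|X_n^i-x(nh)\|_2\le C\sqrt{\eps\tau}$;

b) if also $|F^i(0,\xi_n)|\le L$ w.p.1, then for $h\le u\le c$
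\[
P\Big\{\max_i\max_{nh\le T}|X_n^i-x(nh)|>Cu\Big\}\le CNh^{-2}e^{-cu^2/(\eps\tau)} .
\]
\end{theorem}

{\bf Proof:} Write $x_k=x(kh)$. For the path from $(i,n)$ and a window $\cI=[m,n)$ of duration $t$, put
\[
S=\sum_{k\in\cI}\big(\eps\chi_kf^{J_k}(x_k)-hf(x_k)\big),\qquad S'=\eps\sum_{k\in\cI}\chi_k\big(F^{J_k}(x_k,\xi_k)-f^{J_k}(x_k)\big).
\]
Since $|x_n-x_m-h\sum_\cI f(x_k)|\le Ch$, (\ref{mart}) gives
\begin{equation}\label{rate}
|X_n^i-x_n|\le E\Big\{|V_m-x_m|+L\eps\sum_{k\in\cI}\chi_k|U_k-x_k|\,\Big|\,\omega\Big\}+|E\{S+S'|\omega\}|+Ch .
\end{equation}
Given $\cH_k$, the terms of $S$ with index below $k$ have total mean
\[
r_k=\eps\sum_{l=m}^{k-1}\big((\bar A^{k-1-l}-\bar A^{k-l})H\bar F(x_l)\big)_{Z_k}.
\]
Summation by parts and $\|\bar F(x_{l+1})-\bar F(x_l)\|\le Ch$ show that $|r_k|\le C\theta$. The identity in (\ref{square}) then gives $E|S|^2\le C\theta$. Given the path, $S'$ is a sum of martingale differences, so $E|S'|^2\le C\eps E\Lambda_\cI\le C\theta$. With $e_k=\max_j\|X_k^j-x_k\|_2$, (\ref{rate}), (P) and Lemma~3a) yield
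\[
e_n\le e_m+4L(t+\gamma)\max_{m\le k<n}e_k+C\sqrt\theta .
\]
Iteration over boundedly many windows, as in Lemma~3, proves a).

For b), cut $\cI$ into at most $C/\theta$ windows $\cI'$ of duration at most $\theta$. The increment of the martingale $E\{S|\cH_k\}$ across $\cI'$ is bounded by $C(\Lambda_{\cI'}+\theta)$. By Lemma~1a), its conditional $q$-th absolute moment is at most $q!(C\theta)^q$. Expand the exponential and use $|ES|\le C\theta$. For each coordinate of $S$ this gives
\begin{equation}\label{exp}
Ee^{\lambda S}\le2e^{C\lambda^2\theta},\qquad|\lambda|\le c/\theta .
\end{equation}
The same argument applies to $\Lambda_\cI-t$. For each coordinate of $S'$, Hoeffding's lemma given the path yields $Ee^{\lambda S'}\le Ee^{C\lambda^2\eps\Lambda_\cI}$. Since $\eps\le\theta$, the bound for $\Lambda_\cI-t$ gives (\ref{exp}) for $S'$ too, after changing the constants.

By Jensen's inequality, (\ref{exp}) also holds for the conditional expectations of $S$, $S'$ and $\Lambda_\cI-t$ given $\omega$. Apply Chernoff's bound and a union bound over $(i,m,n)$. Outside an event of the stated probability, all these conditional expectations have norm at most $u$. Then (\ref{rate}) gives, for $e_k^*=\|X_k-\one x_k\|$,
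\[
e_n^*\le e_m^*+L(t+u)\max_{m\le k<n}e_k^*+Cu .
\]
The same iteration yields $\max_ne_n^*\le Cu$. \QED

\begin{remark}
By b), all agents follow the ODE simultaneously when $\eps\tau\log(N/h)\to0$. Example~2 shows that the dependence on $\log N$ cannot be dropped. Example~3 shows that the order in a) is attained for every $\tau\ge2$.
\end{remark}

\section{Network Design}
The design procedure of \cite{sis} chooses weights $\beta_{ij}=\beta_i$ that produce a prescribed vector $w$. By Theorem~1, a design must also control $\tau$. Consider broadcast gossip with $N\ge2$, $p_i=1/N$, reliable links and in-degrees less than $d$, so that $1/N\le\bar d_j\le d/N$. The target is $w=\one^T/N$. This means $\bar\phi_j\propto1/\bar d_j$, and hence $\phi_{\min}:=\min_j\bar\phi_j\ge1/(dN)$.

We use the path method of \cite{ds}. For each ordered pair $(a,b)$ of distinct nodes, choose a shortest path from $a$ to $b$. Let $q_{ij}$ be the sum of $\bar\phi_a\bar\phi_b$ over the pairs whose path uses the link $(i,j)$, and set
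\begin{equation}\label{design}
\beta_{ij}=1-\phi_{\min}\,q_{ij}/\bar\phi_j\in(0,1).
\end{equation}

\begin{theorem}
For both AUC and ACU:

a) on every such strongly connected digraph, (\ref{design}) achieves the target with
\[
\tau\le3+d^2N\,{\rm diam}(\mathcal G)\,(1+\log(dN));
\]

b) on the digraph on $\{1,\dots,N\}$, $N\ge6$, with links $j\to j+1$ and $j\to j-2$, every choice $\beta_{ij}=\beta_i$ that achieves the target has $\tau\ge c\,2^{N/2}$, where $c>0$ is an absolute constant.
\end{theorem}

{\bf Proof:} a) The flow $q$ is balanced at every node, and $\bar\phi_j\bar A_{ji}=\phi_{\min}q_{ij}/N$ for $i\ne j$. So $\bar\phi$ is invariant. The Cauchy--Schwarz inequality along the paths gives
\[
{\rm Var}_{\bar\phi}(u)\le\frac{{\rm diam}(\mathcal G)}2\sum_{i,j}q_{ij}(u_i-u_j)^2=\frac1{2\lambda}\sum_{i,j}\bar\phi_j\bar A_{ji}(u_i-u_j)^2,
\]
where $\lambda=\phi_{\min}/(N\,{\rm diam}(\mathcal G))$. For $P_s=e^{-s(I-\bar A)}$, differentiation in $s$ then shows that ${\rm Var}_{\bar\phi}(P_su)\le e^{-2\lambda s}\|u\|^2$. Hence $\|P_s-\one\bar\phi\|\le\min\{2,\phi_{\min}^{-1/2}e^{-\lambda s}\}$. So $\Gamma=\int_0^\infty(P_s-\one\bar\phi)\,ds$ has norm at most $(1+\log(dN))/\lambda$. Finally, $H=\Gamma\bar C$ and $\Gamma(I-\bar A)=I-\one\bar\phi$, so $\|H\|\le2+\|\Gamma\|d/N$.

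b) Let $a_i=(1-\beta_i)/N$. The nodes $2,\dots,N-2$ have in-degree two, and hence equal $\bar\phi_j$. Balance across the cut between $j$ and $j+1$ gives $a_j=a_{j+1}+a_{j+2}$ for $3\le j\le N-3$. Thus $a_j\ge2a_{j+2}$ for $3\le j\le N-4$, and $a_{N-1}\le a_{N-3}\le2^{-(N-7)/2}/N$.

Node $N$ hears only node $N-1$. So the absolute sum of row $N$ of $(I-\bar A)H$ is at most $2a_{N-1}\|H\|$. By (\ref{poisson}), this row has $N-2$ entries equal to $-\kappa/N$, where $\kappa\ge1/N$. The bound follows. \QED

\section{Examples}
\emph{Example 1 (directed ring).} Take ACU on a directed ring with $N$ even, $p_i=1/N$, reliable links and $\beta_{ij}=1/2$. With $\Pi$ the cyclic shift, $I-\bar A=(I-\Pi)/(2N)$ and $\bar C=I/N$. Substitution in (\ref{poisson}) gives
\[
H=\frac1N\sum_{k=0}^{N-1}(N-1-2k)\Pi^k,\qquad\tau=1+N/2 .
\]
Tracking holds for all admissible data exactly when $\eps N\to0$. However, $\bar A$ has a nonconstant eigenvector whose eigenvalue has modulus at least $1-\pi^2/N^3$. Over the whole horizon this mode keeps at least a fraction $1-\pi^2T/(\eps N^2)$ of its size. For $N^{-2}\ll\eps\ll N^{-1}$, the agents therefore follow the ODE under (A.5)(i), although the gossip leaves this mode of disagreement essentially undamped.

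\emph{Example 2 (unreliable complete graph).} Take ACU on the complete digraph with $p_i=1/N$, independent receptions with $p_{ij}=1/N$, and $\beta_{ij}=\beta\in[0,1/2]$. Then
\[
\kappa=\frac{N-1}{N^2},\qquad H=\frac{N-1}{N(1-\beta)}\Big(I-\frac{\one\one^T}N\Big),\qquad\tau\le5 .
\]
Tracking holds however fast $N$ grows. For $\beta=0$, two backward paths merge with probability at most $3/N^2$ per iteration. If $\eps N\to\infty$, two given rows of the matrix product over the whole horizon therefore have disjoint supports with probability tending to one.

Given the senders, the agents independently miss all messages, each with probability at least $(1-1/N)^{T/h}\ge e^{-4T/\eps}$. If $N\ge e^{5T/\eps}$, then with probability tending to one some agent never moves. So the maximum over agents in Theorem~1 cannot be moved inside the expectation.

\emph{Example 3 (sharpness of the rate).} Take AUC with $N=2$, $p_i=\beta_{ij}=1/2$, $p_{ij}=q\in(0,1]$, $X_0=0$, $F^1\equiv1$ and $F^2\equiv-1$. Then $x(t)\equiv0$, $H=(I-\one\one^T/2)/q$ and $\tau=1+1/q$. The difference $r_k=X_k^1-X_k^2$ is nonnegative and satisfies $Er_{k+1}=(1-q/2)Er_k+\eps$. Hence $Er_k\ge\eps/q$ for $k\ge2/q$.

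The sum $X_k^1+X_k^2$ is a martingale, and a successful transmission changes it by $\pm(r_k/2+\eps)$. For $k\ge2/q$ its increments thus have second moment at least $\eps^2/(4q)\ge\eps^2\tau/8$. If $\eps\tau\le T/4$, there are at least $T/(2\eps)$ such increments before $n=\lfloor T/h\rfloor$. Therefore
\[
\max_i\|X_n^i-x(nh)\|_2\ge\tfrac18\sqrt{T\eps\tau}.
\]

\section{Conclusion}
For DSA algorithms with i.i.d.\ row-stochastic gossip, the ODE limit holds for all admissible data exactly when $\eps\tau\to0$. The averaging time $\tau$ is computed from the mean communication scheme, and it can be much shorter than the consensus time. It also determines the optimal order of the error bound over all networks, and it separates network designs that have the same limit ODE.

\end{document}
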